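# The Worst Case of One-Step Look-Ahead in Logit Content Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Besbes, Gur and Zeevi proposed recommending articles by looking one click ahead, in a logit model where each article has a clickability and an engageability. Their guarantee covers single links and one family of non-depleting article sets, and it decays exponentially with the horizon. We determine the exact worst case of this policy for the expected number of clicks, over all non-depleting article sets and all horizons, with any number of links and any position effects. If no recommendation is clicked with probability above $p<1$, the worst-case ratio to the optimum is the minimum of an explicit rational function of one variable, and equals $1-p^2/4+O(p^3)$. A two-parameter version is also exact, and dominates the earlier guarantee. When articles are withdrawn once read, we show that the worst-case ratio is again $1-p^2/4+O(p^3)$, uniformly in the horizon and the number of links. Like the earlier guarantee, our results assume a fixed reader type and no host–link interaction term.

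KEYWORDS: content recommendation, look-ahead policies, multinomial logit, dynamic assortment selection, worst-case analysis.

## 1 Introduction

### 1.1 Background and motivation

A recommended article plays two roles. It competes for the current click and, if chosen, it hosts the next recommendation. Besbes, Gur and Zeevi (2016), henceforth BGZ, measure these roles by a *clickability* $\gamma$ and an *engageability* $\beta$. They propose the one-step look-ahead policy, which maximizes expected clicks over the current and the next epoch, and they support it by simulation and a field experiment.

**The existing guarantee.** Their theoretical support is their Proposition 3. It assumes one link per recommendation, a fixed reader type, unit click values, and the non-depleting article set
$$\mathcal X_\varepsilon=\{(\gamma,\beta)\in[-1,1]^2:\ \gamma+\beta\le 2-\varepsilon\},\qquad 0\le\varepsilon\le1 .$$
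If click probabilities are at most $p$, it states that over $T$ epochs look-ahead earns at least the fraction
$$e^{-2\varepsilon}\left(\frac{1+e^{-2\varepsilon}p}{1+p}\right)^{T-1}\tag{1}$$
of the optimum. For $\varepsilon>0$, this tends to zero as $T$ grows and stays away from one as $p\to0$.

**Main questions.** How much can look-ahead actually lose when the article set and the horizon are arbitrary? Does the answer change when several links are shown, or when an article cannot be read twice?

### 1.2 Main contributions

We work in the logit model of BGZ, with a fixed reader type and no interaction term. Clicks have unit value unless stated otherwise.

**The exact ratio.** For non-depleting article sets, Theorem 1 gives the exact worst-case ratio over all horizons, for every $p<1$, every number of links and all position effects. It does so for every lower bound on the engageability of the most clickable assortment. A consequence is that (1) can be replaced by
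$$1-\frac{2p^2}{1+p}\,(1-e^{-\varepsilon}).$$
For $p=0.1$, $\varepsilon=0.5$ and $T=10$, the guarantee rises from about $0.22$ to more than $0.99$.

**Articles that are read only once.** The general formulation of BGZ withdraws each article once it is read, a case that (1) does not cover. Theorem 2 shows that the worst-case loss there is $p^2/4+O(p^3)$. Proposition 2 gives a loss of $O(p^2)$ for finite article sets with arbitrary nonnegative click values.

### 1.3 Relation to literature

**Path-focused recommendations.** The closest result is (1), and we know of no later sharpening of it. David et al. (2016) maximize session length when the user type is hidden. They bound the loss from building assortments greedily within value iteration, whereas we bound the loss from limited foresight. Kempe and Mahdian (2008) optimize a cascade model whose continuation probability depends on the current item alone.

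**Rolling horizons.** Hernández-Lerma and Lasserre (1990) and Alden and Smith (1992) bound rolling-horizon errors in general Markov decision processes. A truncation argument in that spirit gives the ratio $1-p^2$ here (§2.2). We regard this as a known benchmark. Our results reduce its loss by an asymptotic factor of four and show that no further reduction is possible. Certifying a receding-horizon policy through a Bellman inequality is a standard idea; see Grüne and Rantzer (2008). Our contribution is a certificate that is tight for this model.

**Assortment planning.** The proof of Theorem 2 uses the familiar linearization of a logit objective, under which an optimal assortment sorts products by an adjusted score. See Rusmevichientong et al. (2010) and, for position effects, Abeliuk et al. (2014).

**Structure of the paper.** §2 sets out the model, §3 treats fixed article pools, §4 treats depleting pools, and §5 lists open questions. Appendix A contains auxiliary lemmas and Appendix B the proofs.

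## 2 The content recommendation problem

### 2.1 Formulation

**Choice model.** Article $x$ has a link weight $g_x=e^{\gamma_x}$ and a host weight $b_x>0$, equal to $e^{\beta_x}$ times a constant that accounts for the intercept and the reader type. The $\ell$ positions have weights $\lambda_1\ge\dots\ge\lambda_\ell>0$, and we set $\lambda_j=0$ for $j>\ell$.

An assortment $A$ is an ordered list of $\ell$ distinct available articles. Let $\lambda^A_y$ be the weight of the position of $y$ in $A$, or zero if $y\notin A$. A reader at host $x$ clicks on $y$ with probability
$$\frac{b_x\lambda_y^Ag_y}{1+b_xW(A)},\qquad W(A)=\sum_y\lambda^A_yg_y .$$
The clicked article becomes the next host. The visit ends after an epoch with no click, or after $T$ epochs.

Let $G(Y)$ be the largest value of $W(A)$ over assortments drawn from $Y$, and let $f(t)=t/(1+t)$. The largest click probability at host $x$ with available set $Y$ is then $f(b_xG(Y))$.

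**Two regimes.** A *fixed pool* $\mathcal X$ is available at every epoch. It is finite or, when $\ell=1$, any compact set of pairs $(\gamma,\beta)$. A *depleting pool* $\mathcal X$ is finite, excludes the landing article $x_0$, has at least $T+\ell-1$ articles, and loses each article that is clicked.

**Policies.** Let $V_n$ be the optimal expected number of clicks with $n$ epochs remaining. When $n\ge2$, the one-step look-ahead policy shows an assortment that is an optimal first decision for $V_2$. In the last epoch it is myopic. Let $L_n$ be its value under the least favorable tie-breaking.

### 2.2 Two benchmarks

Suppose that every recommendation is clicked with probability at most $p<1$. Truncating the horizon (Lemma 1) shows that myopic recommendations earn at least $(1-p)V_T$, and that $L_T\ge(1-p^2)V_T$. Neither bound uses the logit structure. The first is nevertheless tight in the logit model, as noted in Appendix B. The second is not.

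## 3 Look-ahead with a fixed pool

Write $G=G(\mathcal X)$ and $q_x=f(b_xG)$, and define
$$k(A)=\frac{W(A)}{G},\qquad m(A)=\frac{\sum_y\lambda_y^Ag_yq_y}{W(A)} .$$
Thus $k(A)$ is the relative clickability of $A$, and $m(A)$ is the best achievable probability of a further click, given a click on $A$.

For $0<p<1$ and $0\le a\le p$, let $\mathcal F(p,a)$ be the class of fixed pools such that:

- $q_x\le p$ for all $x\in\mathcal X$;
- some assortment has $k(A)=1$ and $m(A)\ge a$.

The second condition is vacuous when $a=0$. For $0\le z\le p$, define
$$d(z)=\frac{p-z}{1-z^2+p-z},\qquad \rho(z)=\frac{1-p^2}{(1-z^2)\,(1-p\,d(z))},$$
and let $R(p,a)=\min_{a\le z\le p}\rho(z)$.

**Theorem 1 (Exact worst-case ratio)** *Fix any $\ell$ and any position weights. For every pool in $\mathcal F(p,a)$, every landing article and every horizon $T$,*
$$L_T\ \ge\ R(p,a)\,V_T .$$
*The infimum of $L_T/V_T$ over these pools, landing articles and horizons equals $R(p,a)$.*

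Direct simplification gives
$$1-\rho(z)=\frac{(p-z)(z+p^2-z^2-z^3)}{(1-z^2)\big(1-z^2+(1-p)(p-z)\big)}=z(p-z)+O(p^3)$$
as $p\to0$, uniformly in $z$. Hence
$$R(p,0)=1-p^2/4+O(p^3).\tag{2}$$

| $p$ | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|
| Myopic, exact | 0.900 | 0.800 | 0.700 | 0.500 |
| Look-ahead, truncation bound | 0.990 | 0.960 | 0.910 | 0.750 |
| Look-ahead, exact | 0.997 | 0.987 | 0.968 | 0.884 |

Table 1: **Guarantees over $\mathcal F(p,0)$**, rounded to three decimals.

**The worst instance.** Two kinds of articles suffice. The first is the most clickable and has $q_x=z$. The second has $q_x=p$, and is just unattractive enough to be rejected at a host of the first kind. Look-ahead then stays with the first kind throughout the visit. The difficulty is to show that no other trajectory is worse, including trajectories that are random and pass through many hosts. The proof does this with an affine lower bound on $L_n$, obtained by completing a square.

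**Corollary 1 (Mild tradeoff)** *Consider a fixed pool with $q_x\le p<1$ for all $x$. Suppose that some assortment with $k(A)=1$ consists of articles whose engageability is within $\varepsilon$ of the largest in the pool. Then, for every $T$,*
$$\frac{L_T}{V_T}\ \ge\ 1-\frac{2p^2}{1+p}(1-e^{-\varepsilon})\ \ge\ e^{-\varepsilon}.$$

The set $\mathcal X_\varepsilon$ meets the hypothesis through the article $(1,1-\varepsilon)$. So Corollary 1 improves (1) strictly for all $\varepsilon>0$ and all $T$. On that particular set more is true.

**Proposition 1 (No loss on $\mathcal X_\varepsilon$)** *Let $\ell=1$, let the fixed pool be $\mathcal X_\varepsilon$, and let $x_0\in\mathcal X_\varepsilon$. If all click probabilities are at most $3/4$, then always recommending $(1,1-\varepsilon)$ is optimal, and $L_T=V_T$ for every $T$.*

This optimal policy is also a myopic one. For $p\le 3/4$, therefore, the sets $\mathcal X_\varepsilon$ cannot distinguish look-ahead from myopic recommendations with favorable tie-breaking. The class $\mathcal F(p,0)$ does: the worst-case losses are $p^2/4+O(p^3)$ and $p$.

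## 4 Look-ahead with a depleting pool

When the pool depletes, the value of a host depends on what has already been read, and the argument of §3 no longer applies. The leading term of the loss is nevertheless the same.

**Theorem 2 (Sharp second-order loss)** *There is an absolute constant $C$ with the following property. Consider a depleting pool, with any $\ell$, position weights and $T$. Suppose that $f(b_{x_0}G(\mathcal X))\le p$ and $f(b_yG(\mathcal X\setminus\{y\}))\le p$ for all $y\in\mathcal X$. Then*
$$L_T\ \ge\ (1-p^2/4-Cp^3)\,V_T .$$
*For every $\ell$ and all position weights, the infimum of $L_T/V_T$ over such instances is at most $R(p,0)$. In particular, the constant $1/4$ cannot be reduced.*

The proof identifies a number $Z\in[0,p]$ that measures how much engageability look-ahead gives up in its first decision. It then shows that each unit given up costs at most about $p-Z$. The loss is thus at most about $Z(p-Z)\le p^2/4$.

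**Unequal click values.** Suppose that a click on $y$ is worth $w(y)\ge0$, and define $V_n$ and $L_n$ through total value. Without structure on the click probabilities, a valuable article could be reachable only at the third click, and look-ahead would have no guarantee. The logit model rules this out.

**Proposition 2 (Arbitrary click values)** *In either regime, let $\mathcal X$ be finite and suppose that $f(b_xG(\mathcal X))\le p<1$ for all $x\in\mathcal X$. For all nonnegative click values and all $T$,*
$$L_T\ \ge\ \frac{(1-p)^2}{(1-p)^2+p^2}\,V_T .$$

## 5 Concluding remarks

With unit click values and a fixed pool, Theorem 1 determines how much any policy can gain over one-step look-ahead. If click probabilities are at most ten percent, the gain is below $0.3$ percent.

For depleting pools we have identified the worst case only to second order, and we do not know whether it equals $R(p,0)$. We do not claim that Proposition 2 is tight. The exact ratio for a prescribed horizon, and for deeper look-ahead, also remains open.

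## A Auxiliary analysis

### A.1 Truncation

**Lemma 1** *(i) For any nonnegative click values, $L_n\ge V_2\ge V_1$ at every state when $n\ge2$. (ii) With unit values and click probabilities at most $p$, $V_j\ge(1-p^j)V_T$ for $j\le T$.*

**Proof.** (i) We have $L_1=V_1$. If $L_{n-1}\ge V_1$ at every state, the look-ahead decision yields $L_n\ge V_2\ge V_1$.

(ii) Let $a_t$ be the probability that an optimal policy obtains a $t$-th click. Then $a_{t+j}\le p^ja_t$, so $V_T=\sum_ta_t\le V_j+p^jV_T$. ■

### A.2 Fixed pools

Fix a pool in $\mathcal F(p,a)$. A host matters only through $q=q_x\in(0,1)$. At that host, assortment $A$ is clicked with probability $P(q,k(A))$, where
$$P(q,k)=\frac{qk}{1-q(1-k)} .$$
Given a click, the law of the next host $y$ does not depend on $q$, and $q_y$ has mean $m(A)\le p$. Hence $V_1(q)=q$, and $V_2(q)$ equals
$$S(q)=\max_AP(q,k(A))\,(1+m(A)).$$
Let $\sigma=\max_Ak(A)(1+m(A))$. The ratio $S(q)/q$ is nondecreasing, and
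$$S(q)\ge\sigma q,\qquad\sigma\ge1+a.\tag{A-1}$$

Put $r=S(p)/(1+p)$. Then $a\le p(1+a)/(1+p)\le r\le p$. Define $\delta\in[0,1)$ by $P(p,1-\delta)=r$, and set
$$\hat P(q)=P(q,1-\delta),\qquad c=(1+p)(1-\delta),$$
$$K=\frac1{(1+p)(1-r)}=\frac{1-p\delta}{1-p^2}\ge1,\qquad K_n=(1-r^{n-1})K+r^{n-1}.$$

**Lemma 2** *$V_{n+1}(q)\le K_nS(q)$ for all $n\ge1$ and $q\in(0,1)$.*

**Proof.** By the Bellman equation, the claim for $n$ follows from the bound $1+V_n(q)\le K_n(1+q)$ on $(0,p]$. This bound is an equality for $n=1$. Assume it for $n$, and let $M=K_nS(p)/p\ge1$. For $q\le p$ we have $V_{n+1}(q)\le K_nS(q)\le Mq$, so
$$\frac{1+V_{n+1}(q)}{1+q}\le\frac{1+Mq}{1+q}\le\frac{1+Mp}{1+p}=(1-r)K+rK_n=K_{n+1}.\qquad■$$

**Lemma 3** *(i) $\sigma\ge c$, and $S(q)\ge(1+p)\hat P(q)$ for $q\le p$.*

*(ii) Let an assortment attain $S(q)$, and let $P$ be its click probability at $q$. Then $\sigma P\le S(q)$. If $q\le p$, then also $\sigma(1-P)\ge c\,(1-\hat P(q))$.*

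**Proof.** (i) Let an assortment with parameters $(k,m)$ attain $S(p)$. Since $m\le p$, we have $P(p,k)\ge r$, so $k\ge1-\delta$. For $q\le p$ the ratio $P(q,k)/P(p,k)$ is nondecreasing in $k$. Therefore
$$P(q,k)(1+m)\ge S(p)\,\hat P(q)/r=(1+p)\hat P(q).$$
Dividing by $q$ and letting $q\to0$ gives $k(1+m)\ge c$.

(ii) The first claim follows from $P\le q$ and (A-1). The parameters $(k,m)$ of the assortment satisfy $k=P(1-q)/(q(1-P))$ and $P(1+m)=S(q)$. Thus, by (i),
$$\sigma(1-P)\ge k(1+m)(1-P)=S(q)\frac{1-q}q\ge\frac{c(1-q)}{1-\delta q}=c\,(1-\hat P(q)).\qquad■$$

### A.3 Depleting pools

Assume the hypotheses of Theorem 2, with $T\ge3$ and $p$ below a small absolute constant. All constants in $O(\cdot)$ are absolute. We write $\mathcal X-y$ for $\mathcal X\setminus\{y\}$.

For a finite list $s$ of nonnegative numbers, let $\langle s\rangle=\sum_j\lambda_js_{(j)}$, where $s_{(1)}\ge s_{(2)}\ge\cdots$. This is the largest weighted sum over all orderings of the list. It is monotone and positively homogeneous. Consequently, changing each entry by a factor $1+O(p^i)$ changes $\langle s\rangle$ by such a factor, whatever the value of $\ell$.

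Define $q_y=f(b_yG(\mathcal X-y))$ and $q_{x|y}=f(b_xG(\mathcal X-y-x))$, so that $q_{x|y}\le q_x\le p$. Define $\eta_y\in[0,p]$ by
$$1+\eta_y=\frac{\big\langle\,(g_x(1+q_{x|y}))_{x\ne y}\,\big\rangle}{G(\mathcal X-y)} .$$

**Lemma 4** *At host $y$ with available set $\mathcal X-y$, we have $V_2=q_y+q_y\eta_y+O(p^3)$.*

**Proof.** As in §A.2, $V_2=\max P(q_y,k)(1+m)$, where now $k=W(A)/G(\mathcal X-y)$ and $m$ averages the numbers $q_{x|y}$. Moreover $\max k(1+m)=1+\eta_y$, so $V_2\ge q_y(1+\eta_y)$.

For a maximizer, $V_2\ge q_y$ forces $k(1+p)\ge1-p$, and hence $1-k\le2p$. Thus $V_2\le q_y(1+\eta_y)/(1-2p^2)$. ■

The next lemma compares the consequences of using up one or the other of two nearly tied articles.

**Lemma 5** *If $y\ne y'$ and $g_{y'}(1+q_{y'})=g_y(1+q_y)(1+O(p^2))$, then*
$$q_y\eta_y-q_{y'}\eta_{y'}\le(q_y-q_{y'})^+\,\eta_y+O(p^3).$$

**Proof.** *Step 1: reduction to one variable.* Let $Y=\mathcal X-y-y'$ and $\theta=g_y(1+q_y)$. Then $g_y=\theta(1-q_y+O(p^2))$, and likewise for $y'$. Append one entry $u$ to each of two lists indexed by $Y$:
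$$\Gamma(u)=\langle(g_x)_{x\in Y},u\rangle,\qquad\Phi(u)=\langle(g_x(1+q_{x|y}))_{x\in Y},u\rangle .$$
Note that $\Gamma\le\Phi\le(1+p)\Gamma$. Rescale all link weights, and all host weights inversely, so that $\Gamma(\theta)=1$. Write $G(Y)=\Gamma(0)=1-h$, with $0\le h<1$.

Both $G(\mathcal X-y')=\Gamma(g_y)$ and $G(\mathcal X-y)=\Gamma(g_{y'})$ equal $1+O(p)$. Hence $b_y=q_y+O(p^2)$ and $q_{y|y'}=(1-h)q_y+O(p^2)$, which gives
$$g_y(1+q_{y|y'})=\theta\,(1-hq_y+O(p^2)).$$
The same holds with $y$ and $y'$ exchanged. Since $g_y/g_{y'}=1+O(p)$, we also have $q_{x|y'}=q_{x|y}+O(p^2)$ for $x\in Y$.

For $0\le t\le p$, define
$$E(t)=\Phi(\theta(1-ht))-\Gamma(\theta(1-t)).$$
Both terms are $1+O(p)$, so the preceding estimates yield
$$\eta_{y'}=E(q_y)+O(p^2),\qquad\eta_y=E(q_{y'})+O(p^2).\tag{A-2}$$

*Step 2: two differential inequalities.* The function $E$ is continuous and piecewise linear. Let $i$ and $j$ be the ranks of the appended entries in the $\Gamma$-list and the $\Phi$-list, respectively. Put $\omega=\theta\lambda_i$ and $\omega'=\theta\lambda_j$. Both lie in $[0,1]$, because $\theta\lambda_1\le\Gamma(\theta)=1$. For all but finitely many $t$,
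$$E'(t)=\omega-h\omega'.$$
Deleting the appended entry lowers each of the two values by $h+O(p)$. It lowers the first by at most $\omega$ and the second by at most $\omega'$. Hence $\min\{\omega,\omega'\}\ge h-O(p)$, and
$$E'(t)\ge\omega-h\ge-O(p).\tag{A-3}$$

We next claim that
$$tE'(t)\le E(t)+O(p^2).\tag{A-4}$$
The $\Phi$-list dominates the $\Gamma$-list entrywise, and therefore also after sorting.

- If $j\le i$, then $E'(t)\le\omega(1-h)$. Evaluating the $\Phi$-list in the order of the $\Gamma$-list gives $E(t)\ge\omega(1-h)t$.
- If $j>i$, then at both ranks $i$ and $j$ the $\Phi$-entry is at least $\theta(1-ht)$ and the $\Gamma$-entry is at most $\theta(1-t)$. So
$$E(t)\ge(\omega+\omega')(1-h)t=t\,\big(E'(t)+\omega'-h\omega\big)\ge tE'(t)-O(p^2).$$

This proves (A-4).

*Step 3: conclusion.* By (A-2), the left side of the lemma equals $q_yE(q_{y'})-q_{y'}E(q_y)+O(p^3)$.

If $q_y\le q_{y'}$, integrate $(E(t)/t)'\le O(p^2)/t^2$ from $q_y$ to $q_{y'}$ and multiply by $q_yq_{y'}$. This bounds the expression above by $O(p^3)$.

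If $q_y>q_{y'}$, then (A-3) gives $E(q_y)\ge E(q_{y'})-O(p^2)$. The expression is then at most $(q_y-q_{y'})E(q_{y'})+O(p^3)$, and (A-2) finishes the argument. ■

## B Proofs

**Proof of Theorem 1.** We use the notation of §A.2. Since $\rho(p)=1$, we have $R(p,a)\le1$, which settles $T=1$. Let $T=n+1\ge2$ and $\tau=r^{n-1}$.

*Case 1: $\delta\ge d(a)$.* Put $M_n=1+a+\dots+a^{n-1}$. By Lemma 3(ii), any assortment attaining $S(q)$ has $1+m\ge\sigma\ge1+a$. We have $L_1(q)=M_1q$. If $L_n(q)\ge M_nq$ for all $q$, then
$$L_{n+1}(q)\ge S(q)\inf_{m\ge a}\frac{1+mM_n}{1+m}=S(q)\frac{M_{n+1}}{1+a}\ge M_{n+1}q .$$
So this chain holds for every $n$. Since $a\le r$,
$$\frac{M_{n+1}}{1+a}=\frac{1-a^{n-1}}{1-a^2}+a^{n-1}\ge\frac{1-\tau}{1-a^2}+\tau .$$
Compare this with $K_n=(1-\tau)K+\tau$ in Lemma 2. We obtain
$$\frac{L_T}{V_T}\ge\min\Big\{1,\frac1{(1-a^2)K}\Big\}\ge\min\{1,\rho(a)\}\ge R(p,a).$$

*Case 2: $\delta<d(a)$.* Since $d$ is continuous and $d(p)=0$, we have $\delta=d(z)$ for some $z\in(a,p]$. Put $N=1-z^2+p-z$. Substitution gives
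$$1-\delta=\frac{1-z^2}N,\qquad1-\delta-2\delta z=\frac{1-2pz+z^2}N,\qquad c=(1+z)(1-\delta z).\tag{B-1}$$
Define
$$\mu=\frac1{1-z^2},\qquad\kappa=\frac{1+z}{1-2pz+z^2},\qquad\xi=\kappa-\mu,\qquad\rho=\rho(z)=\frac\mu K .$$
Since $0<1-2pz+z^2\le1-z^2$, we have $\xi\ge0$.

*Step 1: completing the square.* We claim that
$$1+\kappa(1+p)\hat P(q)+\xi c\,(1-\hat P(q))=\kappa(1+q)+\frac{\kappa\delta\,(q-z)^2}{1-\delta q}.\tag{B-2}$$
After multiplication by $1-\delta q$, this says that the polynomial
$$H(q)=1-\delta q+c(\xi+\mu q)-\kappa(1+q)(1-\delta q)$$
equals $\kappa\delta(q-z)^2$. Its coefficient of $q^2$ is $\kappa\delta$. By (B-1),
$$H(z)=(1-\delta z)\big(1-\mu(1-z^2)\big)=0,\qquad H'(z)=\frac{1-\delta}{1-z}-\kappa(1-\delta-2\delta z)=0 .$$
This proves (B-2).

*Step 2: an inequality for finite horizons.* We claim that, for $0<q\le p$,
$$1+\rho(1+p)\hat P(q)\ \ge\ r\rho\,(1+q)+(1-r)\big(\kappa(1+q)-\xi\sigma\big).\tag{B-3}$$
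Let $\Lambda(q)=\kappa(1+q)-\xi c$. By (B-2), $\Lambda(q)\le1+\hat P(q)\Lambda(p)$. Taking $q=p$ gives $\Lambda(p)\le1/(1-r)$, and hence $(1-r)\Lambda(q)\le1-r+\hat P(q)$. Since $\sigma\ge c$, it suffices to show that
$$r-\hat P(q)\ \ge\ \rho\,\big[(r-\hat P(q))+(qr-p\hat P(q))\big].$$
Using $r=\hat P(p)$, we compute
$$r-\hat P(q)=\frac{(1-\delta)(p-q)}{(1-\delta p)(1-\delta q)}\ge0,\qquad qr-p\hat P(q)=pq\delta\,(r-\hat P(q)).$$
It therefore suffices that $\rho\,(1+p^2\delta)\le1$. This holds because
$$\begin{aligned}N\big[(1-z^2)(1-p\delta)-(1-p^2)(1+p^2\delta)\big]&=(p-z)\big[(1-z^2)(1+z)-(1-p^4)\big]\\&\ge(p-z)(1-z^2)(z-z^2)\ \ge\ 0,\end{aligned}$$
where we used $p^4\ge z^4$. This proves (B-3), and also $\rho\le1$.

*Step 3: induction.* Let $u_n=(1-\tau)\kappa+\tau\rho$ and $v_n=(1-\tau)\xi$, where $\tau=r^{n-1}$. We show that
$$1+L_n(q)\ge u_n(1+q)-v_n\sigma\qquad(0<q\le p).\tag{B-4}$$
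For $n=1$ this follows from $\rho\le1$. Assume (B-4) for $n$. Let look-ahead choose, at a host $q\in(0,1)$, an assortment with click probability $P$. Averaging (B-4) over the next host shows that the resulting value over $n+1$ epochs is at least
$$u_nS(q)-v_n\sigma P.\tag{B-5}$$
For $q\le p$, apply Lemma 3, then (B-2), then (B-3):
$$\begin{aligned}1+L_{n+1}(q)&\ge1+u_n(1+p)\hat P(q)+v_nc\,(1-\hat P(q))-v_n\sigma\\&\ge(1-\tau)\big(\kappa(1+q)-\xi\sigma\big)+\tau\big(1+\rho(1+p)\hat P(q)\big)\\&\ge(1-r\tau)\big(\kappa(1+q)-\xi\sigma\big)+r\tau\rho\,(1+q).\end{aligned}$$
This is (B-4) for $n+1$.

Finally, for any $q\in(0,1)$, combine (B-5) with $\sigma P\le S(q)$ and Lemma 2:
$$L_{n+1}(q)\ge(u_n-v_n)S(q)=\big((1-\tau)\mu+\tau\rho\big)S(q)=\rho K_nS(q)\ge\rho\,V_{n+1}(q).$$
Since $\rho\ge R(p,a)$, the guarantee follows.

*Tightness.* If $a=p$, then $R(p,a)=1$ and there is nothing to prove. Otherwise fix $z\in(a,p)$ and $0<k<1-d(z)$. Take at least $\ell$ copies of each of two kinds of articles:

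- kind 1 has $g=1$, and host weight chosen so that $q_x=z$;
- kind 2 has $g=k$, and host weight chosen so that $q_x=p$.

This pool lies in $\mathcal F(p,a)$. Let the landing article be of kind 1.

At a host of kind 1, the look-ahead objective is a ratio of affine functions of the total position weight given to kind 2. It is therefore constant or strictly monotone in that weight. Showing only kind 1 yields $z(1+z)$. By (B-1), showing only kind 2 yields
$$(1+p)P(z,k)<(1+p)P(z,1-d(z))=z(1+z).$$
So look-ahead shows only kind 1, and $L_T\to z/(1-z)$ as $T\to\infty$.

Always showing kind 2 has limiting value $P(z,k)/(1-P(p,k))$. As $k\uparrow1-d(z)$, this tends to
$$\frac{z(1+z)}{1+p}\cdot\frac{1-p\,d(z)}{1-p}=\frac{z}{1-z}\cdot\frac1{\rho(z)} .$$
The infimum of $L_T/V_T$ is thus at most $\rho(z)$. By continuity of $\rho$, it is at most $R(p,a)$. ■

In the same construction with any $k<1$, the myopic policy shows only kind 1. Letting $k\uparrow1$ and $z\downarrow0$ shows that its ratio $1-p$ in §2.2 is tight.

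**Proof of Corollary 1.** The asserted bound decreases in $p$, so we may take $p=\max_xq_x$. The pool then lies in $\mathcal F(p,a)$ with $a=f(e^{-\varepsilon}p/(1-p))$, and $(p-a)/(1-a)=p(1-e^{-\varepsilon})$. For $z\ge a$,
$$\rho(z)\ge\frac{1-p^2}{1-a^2}=1-\frac{p-a}{1-a}\cdot\frac{p+a}{1+a}\ge1-p(1-e^{-\varepsilon})\frac{2p}{1+p}.$$
Theorem 1 gives the first inequality. The second follows from $2p^2\le1+p$. ■

**Proof of Proposition 1.** Values increase with both coordinates of the recommended article, strictly so before the last epoch. It is therefore enough to consider the frontier articles $y_s=(1-s,1-\varepsilon+s)$, $0\le s\le\varepsilon$. Write $q(s)=q_{y_s}$, $a=q(0)$ and $M_n=1+a+\dots+a^{n-1}$.

Assume that $V_n(q)=M_nq$ at all hosts in the pool, as is true for $n=1$. Fix a host, and let $P(s)\le3/4$ be the probability of clicking on $y_s$. Then
$$\frac{d}{ds}\log\big[P(s)(1+M_nq(s))\big]=-(1-P(s))+q(s)(1-q(s))\frac{M_n}{1+M_nq(s)} .$$
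Since $M_n(1-q(s))\le M_n(1-a)<1$, the last fraction is below one. The derivative is thus below $-\tfrac14+\tfrac14=0$. So $y_0$ is the unique optimal choice, and $V_{n+1}(q)=M_{n+1}q$. The case $n=1$ shows that look-ahead also chooses $y_0$. In the last epoch, $y_0$ and every other myopic choice are optimal. ■

**Proof of Theorem 2.** The tightness construction above remains valid in a depleting pool with $T+\ell$ copies of each kind. With (2), this gives the upper bound.

For the lower bound we may assume $T\ge3$, since look-ahead is otherwise optimal. By enlarging $C$, we may also assume that $p$ is small. We use the notation of §A.3, and write $b=b_{x_0}$, $G=G(\mathcal X)$ and $q_0=f(bG)$.

*Step 1: reduction to three epochs.* Let $A$ be the first assortment shown by look-ahead. Let $Q(B)$ be the value of showing $B$ and then acting optimally for two more epochs, and fix a maximizer $B$ of $Q$. By Lemma 1,
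$$L_T\ge Q(A),\qquad Q(B)=V_3\ge(1-p^3)V_T .$$
Since $Q(B)\ge q_0$, it suffices to prove
$$Q(B)-Q(A)\le\big(p^2/4+O(p^3)\big)\,q_0.\tag{B-6}$$

*Step 2: linearization.* Suppose that a click on $y$ pays $v_y$, and let $U(\cdot)$ be the expected payoff of an assortment at $x_0$. For any assortment $A'$,
$$U(A')-U(A)=\frac b{1+bW(A')}\sum_y(\lambda^{A'}_y-\lambda^A_y)\,g_y\,(v_y-U(A)).\tag{B-7}$$
First take $v_y=1+q_y$. Then $A$ maximizes $U$, with value $S\le2p<1$. By (B-7), $A$ also maximizes $\sum_y\lambda^A_ys_y$, where
$$s_y=g_y\Big(1+\frac{q_y}{1-S}\Big)=g_y\big(1+q_y+O(p^2)\big).$$

Next take $v_y$ to be one plus the value in Lemma 4, so that $U=Q$ and $Q(A)=S+O(p^3)$. Put
$$t_y=s_y+g_yq_y\eta_y,\qquad D=\sum_y(\lambda^B_y-\lambda^A_y)\,t_y .$$
Since $\sum_y|\lambda_y^B-\lambda_y^A|g_y\le2G$, identity (B-7) gives
$$Q(B)-Q(A)=\frac{b(1-S)}{1+bW(B)}\big(D+O(p^3)G\big).$$
As $bG=q_0(1+O(p))$, (B-6) will follow from $D\le(p^2/4+O(p^3))G$.

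*Step 3: pairing.* Let $A_j$ and $B_j$ be the sets of articles in the first $j$ positions of $A$ and $B$. Whenever $\lambda_j>\lambda_{j+1}$, optimality of $A$ implies that $A_j$ consists of $j$ articles with the largest scores $s$.

For each such $j$, match $B_j\setminus A_j$ with $A_j\setminus B_j$ arbitrarily. Give each resulting pair $(y,y')$, with $y\in B_j$ and $y'\in A_j$, the weight $\lambda_j-\lambda_{j+1}$. Then $D$ is the weighted sum of $t_y-t_{y'}$ over all pairs.

In each pair $s_y\le s_{y'}$. Moreover, $y$ is *promoted*, meaning $\lambda^B_y>\lambda^A_y$, and $y'$ is *demoted*, meaning $\lambda^B_{y'}<\lambda^A_{y'}$. The pairs containing a given demoted article $y'$ have total weight at most $\lambda^A_{y'}$.

We claim that every pair satisfies
$$t_y-t_{y'}\le g_{y'}\big[(p-q_{y'})\,\eta_y+O(p^3)\big].\tag{B-8}$$
This is immediate if $t_y\le t_{y'}$. Otherwise $0\le s_{y'}-s_y\le p^2g_y$. In that case Lemma 5 applies, and $g_y=g_{y'}(1+O(p))$. Hence
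$$t_y-t_{y'}\le g_{y'}\big[q_y\eta_y-q_{y'}\eta_{y'}+O(p^3)\big],$$
and (B-8) follows from Lemma 5 and $(q_y-q_{y'})^+\le p-q_{y'}$.

*Step 4: the two factors.* Define
$$Z=\frac1G\sum_{y'\text{ demoted}}\lambda^A_{y'}\,g_{y'}\,(p-q_{y'})\in[0,p].$$
By Step 3, $\mathcal X$ can be ordered by nonincreasing $s$ so that each article $x$ receives the position weight $\lambda^A_x$. Fix a promoted article $y$ and delete it from this order. The first $\ell$ remaining articles form an assortment $A'$ that maximizes $\sum_x\lambda^{A'}_xs_x$ over $\mathcal X-y$. It satisfies $\lambda^{A'}_x\ge\lambda^A_x$ for all $x\ne y$, and in particular for all demoted $x$.

Since $g_x(1+q_{x|y})\le s_x$,
$$\begin{aligned}(1+\eta_y)\,G(\mathcal X-y)&\le\sum_x\lambda^{A'}_xs_x\\&\le\big(1+p+O(p^2)\big)W(A')-\sum_x\lambda^{A'}_xg_x(p-q_x)\\&\le\big(1+p+O(p^2)\big)G(\mathcal X-y)-ZG .\end{aligned}$$
Because $G\ge G(\mathcal X-y)$, this gives $\eta_y\le p-Z+O(p^2)$ for every promoted $y$. Summing (B-8) over the weighted pairs yields
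$$D\le\big(Z(p-Z)+O(p^3)\big)G\le\big(p^2/4+O(p^3)\big)G.\qquad■$$

**Proof of Proposition 2.** Assume $T\ge2$. Let $G=G(\mathcal X)$, $b=b_{x_0}$ and $\bar b=\max_{x\in\mathcal X}b_x$, so that $\bar bG\le p/(1-p)$. Put $J(A)=\sum_y\lambda^A_yg_yw(y)$, and let $J^*$ be its maximum over the initial pool. At the initial state,
$$V_1\ge\frac{bJ^*}{1+bG}.$$
Under any policy, epoch $t\ge3$ is reached with probability at most $f(bG)p^{t-2}$. Once reached, it yields expected value at most $\bar bJ^*$. Moreover,
$$f(bG)\,\bar bJ^*=\bar bG\,\frac{bJ^*}{1+bG}\le\frac p{1-p}V_1 .$$
Summing over $t\ge3$ gives
$$V_T\le V_2+\frac{p^2}{(1-p)^2}V_1 .$$
The claim now follows from $L_T\ge V_2\ge V_1$, which is Lemma 1(i). ■
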